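# Time-Varying Forecast Combination with Many Persistent Forecasts

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how the persistence of individual forecasts affects the cost of combining many of them with time-varying weights. For Gaussian forecasts with an arbitrary autocorrelation function, we determine the minimax excess forecast error up to a squared logarithmic factor. It solves a bias-variance trade-off in which the squared bias is replaced by a log-determinant, which measures only the unpredictable part of the bias. For near-integrated forecasts of any order above one half, we obtain the exact rate for every number of forecasts, sparsity level and degree of persistence. With twice differentiable weights and local-to-unity forecasts, combining $p$ forecasts costs $T^{-4/5}$ up to $p=T^{1/20}$, then $p^{2/3}T^{-5/6}$, and never more than $T^{-1/2}$. Under weak dependence it costs $\min(1,p/T)^{4/5}$. A scheme that estimates the weights on a long window and corrects the intercept on a short one attains the exact rate without knowing the persistence, smoothness or sparsity.

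*JEL Classifications:* C14, C22, C53

*Key words:* Forecast combination, High dimension, Intercept correction, Minimax rate, Near unit root.

## 1. Introduction

Since Bates and Granger (1969), combining forecasts has been a standard response to model uncertainty. When the economy changes, the best weights change too, and they must be learned from recent data. Chen and Maung (2020) model the weights as smooth functions of time and estimate them by local regression, adding a group SCAD penalty when the candidates are numerous. Their theory uses mixing and a restricted eigenvalue condition within each estimation window.

Their two applications, inflation and the equity premium, are also leading examples of persistent predictors (Stock and Watson, 2007; Campbell and Yogo, 2006). A persistent forecast hardly moves within a short window, so its weight is difficult to estimate. On the other hand, a wrong weight on such a forecast causes a persistent error, which can be predicted from past errors. It is therefore unclear whether persistence raises or lowers the cost of combining many forecasts, or how that cost grows with their number.

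Existing results treat these ingredients separately. Klopp and Pensky (2015) give a minimax theory for sparse varying coefficient models with independent observations, and Brock and Nagler (2026) bound the excess risk of weighted estimation under drift. Phillips, Li and Gao (2017) and Li, Phillips and Gao (2020) show that integrated regressors make the local design matrix degenerate, and develop kernel limit theory for a fixed number of regressors. Mei and Shi (2024) study the Lasso with many unit root predictors and constant coefficients. To our knowledge, no minimax forecasting rate is available when time variation, dimension and persistence are present together.

This paper supplies one. Let $D$ be the effective number of forecasts and $m$ the smoothness of the weights. On a window of $n$ out of $T$ periods, the familiar calculation balances a variance $D/n$ against a squared bias $(n/T)^{2m}$. We show that the second quantity should be replaced by
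$$
n^{-1}\log\det\{I_n+(n/T)^{2m}R_n\},
$$
where $R_n$ is the autocorrelation matrix of the forecasts over the window.

The analysis has three main features. First, the formula holds up to a factor $\log^2T$ for every autocorrelation function, without mixing or sample eigenvalue conditions. Second, for near-integrated forecasts the bounds match up to constants. They reveal a range in which extra forecasts do not affect the rate, a range with a new exponent, and a ceiling. Third, the exact rate is attained adaptively, and the upper bounds allow past shocks to feed back into the forecasts.

Several of the tools are classical. Correcting a forecast by its recent errors is the intercept correction of Clements and Hendry (1996). For combinations, see Diebold (1988) and Liu and Vasnev (2026). Estimation from filtered data goes back to Cochrane and Orcutt (1949). Our lower bound uses an information inequality of Haussler and Opper (1997). Our general upper bound mixes over a finite net, as in Yang and Barron (1999), with exponential weights of the kind used for forecasts by Yang (2004).

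Section 2 describes the framework and Section 3 gives the general bounds. Section 4 introduces the estimator for near-integrated forecasts, Section 5 its implementation, and Section 6 its optimality. Section 7 concludes. All proofs are in the appendix.

## 2. Corrected Forecast Combination

At date $t$ a decision maker observes a $p\times1$ vector $f_t$ of centered forecasts of $y_{t+1}$. Her information set is $\mathcal I_t=\sigma(y_s,f_s:s\le t)$. As in Chen and Maung (2020),
$$
y_{t+1}=\mu_t+\varepsilon_{t+1},\qquad \mu_t=\omega_0(t/T)+\omega_1(t/T)^\top f_t,\qquad t=1,\dots,T. \tag{1}
$$
A *scheme* is any sequence of $\mathcal I_t$-measurable forecasts $\hat y_{t+1}$. We take $T$ even and use $\mathcal T=\{T/2+1,\dots,T\}$ as the out-of-sample period. The criterion is
$$
\mathcal E(\hat y)=\frac2T\sum_{t\in\mathcal T}E(\hat y_{t+1}-\mu_t)^2 ,
$$
the integrated mean squared combined forecast error in excess of that under the true weights.

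Given candidate paths $\theta_0(t)$ and $\theta(t)$ and deterministic coefficients $w_{ts}$, the *corrected combination* is
$$
\theta_0(t)+\theta(t)^\top f_t+\sum_{s<t}w_{ts}\{y_{s+1}-\theta_0(s)-\theta(s)^\top f_s\}. \tag{2}
$$
The last term predicts the error of the candidate from its own past errors.

To choose among finitely many schemes $\hat y^{\,j}$, we use a running cross-validation criterion. Let $[z]$ be $z$ truncated to $[-M,M]$, where $M=C_1\sqrt{\log T}$ and $C_1$ is a large constant. The *aggregate* is
$$
\hat y_{t+1}=\sum_j\pi_{tj}[\hat y^{\,j}_{t+1}],\qquad 
\pi_{tj}\propto\exp\Big\{-\frac1{8M^2}\sum_{T/2<s<t}([y_{s+1}]-[\hat y^{\,j}_{s+1}])^2\Big\},\qquad \sum_j\pi_{tj}=1. \tag{3}
$$

## 3. Minimax Properties

Let $R$ be the autocorrelation function of a stationary process, and put $R_n=(R(s-t))_{s,t\le n}$. Let $\Sigma$ be a positive definite $p\times p$ matrix. We write $\|v\|=(v^\top\Sigma v)^{1/2}$ and reserve $|\cdot|$ for the Euclidean norm. Fix an integer $m\ge1$ and a constant $K\ge1$.

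**Assumption A.1 (Forecasts):** The stacked vector $f=(f_1^\top,\dots,f_T^\top)^\top$ is Gaussian with mean zero, and
$$K^{-1}R_T\otimes\Sigma\le \operatorname{Var}(f)\le K R_T\otimes\Sigma .$$

**Assumption A.2 (Weights):** The functions $\omega_0$ and $\omega_1$ are deterministic. Their derivatives of orders $0,\dots,m-1$ are bounded by one, and those of order $m-1$ are Lipschitz with constant one, in $|\cdot|$ and $\|\cdot\|$ respectively. For each $\tau$, at most $d$ entries of $\omega_1(\tau)$ are nonzero, where $1\le d\le p$.

**Assumption A.3 (Forecast error):** $E(e^{\nu\varepsilon_{t+1}}\mid\mathcal I_t)\le e^{K\nu^2/2}$ for all real $\nu$.

The effective number of forecasts is
$$D=d\log(ep/d),$$
which equals $p$ when no sparsity is imposed. Two more conditions are needed for lower bounds only.

**Assumption A.3\* (Gaussian error):** The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of $f$.

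**Assumption A.4 (Distinct forecasts):** There is a finite set $V$ of $d$-sparse vectors with $\|v\|\le1$, pairwise distances at least $1/K$ in this norm, and $\log\#V\ge\max(\log2,D/K)$.

Assumption A.1 requires the covariance to be comparable to a stationary one, so moments may vary over time. Since $\Sigma$ is unrestricted, the forecasts may be nearly collinear. A.2 measures weights by the variance of the combination they produce, and it lets the relevant set change. A.3 makes the errors a martingale difference sequence and permits conditional heteroscedasticity and feedback.

For suitable $K$, A.4 holds for every $\Sigma$ when $d=p$, by a volume argument. It holds for every $d$ when $\Sigma$ has bounded condition number, by the usual sparse packing (Raskutti, Wainwright and Yu, 2011).

The objects $p$, $d$, $R$ and $\Sigma$ may depend on $T$ in any way. The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, do not depend on these objects or on $T$. We assume throughout that $T$ exceeds such a constant. Define
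$$
x_n=(n/T)^{2m},\qquad \Lambda_n(x)=\log\det(I_n+xR_n),\qquad 
\Psi=\max_{1\le n\le T/2}\frac{\min\{D,\Lambda_n(x_n)\}}{n}. \tag{4}
$$

**Proposition 1.** *Fix any law of $f$ satisfying A.1, and suppose A.3\* and A.4 hold. Then every scheme satisfies $\sup_\omega\mathcal E(\hat y)\gtrsim\Psi$, where the supremum is over the weights in A.2.*

**Theorem 1.** *There is an aggregate of corrected combinations, depending only on $(T,m,K,d,R,\Sigma)$, such that $\mathcal E(\hat y)\lesssim\Psi\log^2T$ whenever A.1–A.3 hold. Hence, under the conditions of Proposition 1,*
$$
\Psi\lesssim\inf_{\hat y}\sup_\omega\mathcal E(\hat y)\lesssim\Psi\log^2T .
$$

Over $n$ periods, the weights can depart from their extrapolated path by $(n/T)^m$. The forecaster can estimate this departure, at a cumulative cost $D$. She can instead filter the error it causes, at a cumulative cost $\Lambda_n(x_n)$. Theorem 1 says that she pays the smaller of the two, at the worst time scale.

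The inequalities $\log(1+nx)\le\Lambda_n(x)\le nx$ give
$$
T^{-2m/(2m+1)}\lesssim\Psi\lesssim\min(1,D/T)^{2m/(2m+1)}. \tag{5}
$$
Serially uncorrelated forecasts attain the right side and are thus the hardest to combine.

Let $S$ be the density, with respect to $d\lambda/2\pi$, of the absolutely continuous part of the spectrum of $R$. The determinant in (4) is a product of one-step prediction variances, each at least the variance given the infinite past. Kolmogorov's formula therefore yields
$$
\Lambda_n(x)\ge\frac n{2\pi}\int_{-\pi}^{\pi}\log\{1+xS(\lambda)\}\,d\lambda . \tag{6}
$$
For a fixed $R$ with $\int S>0$, this is at least a multiple of $nx$ when $x\le1$. So stationary long memory with fixed parameters does not improve the rate. Gains require forecasts that are almost predictable from their own past.

Forecasts with different dynamics can be handled in groups.

**Proposition 2.** *Suppose the forecasts fall into $G$ groups, with arbitrary dependence between groups. Let each group satisfy A.1, A.2 and A.4 with its own $(p_g,d_g,R_g,\Sigma_g)$, and let $\Psi_g$ be the corresponding value of (4). Under A.3\*,*
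$$
\max_g\Psi_g\lesssim\inf_{\hat y}\sup_\omega\mathcal E(\hat y)\lesssim G^3\log^2T\,\max_g\Psi_g .
$$
*The upper bound needs only A.3 in place of A.3\*.*

Without sparsity, the problem is invariant to invertible linear transformations of $f_t$. Proposition 2 then covers cointegrated forecasts, with the common trends and the stationary deviations as two groups.

## 4. Combination of Near-Integrated Forecasts

When persistence is concentrated at frequency zero, a simple correction suffices. For integers $q\ge4$ and $J\ge m$, define $a_0=1,a_1,\dots,a_{Jq}$ by
$$
\sum_{j=0}^{Jq}a_jz^j=\Big(1-\frac{z+\dots+z^q}{q}\Big)^J .
$$
This filter subtracts a trailing $q$-period mean $J$ times, a one-sided form of Tukey's (1977) repeated smoothing of residuals. The corresponding version of (2) is
$$
\hat y_{t+1}(\theta)=\theta(t)^\top f_t-\sum_{j=1}^{Jq}a_j\{y_{t+1-j}-\theta(t-j)^\top f_{t-j}\}. \tag{7}
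$$
No separate intercept is needed, because the filter annihilates polynomials of degree below $J$.

At an updating date $t_0$, let $\Theta_d$ be the set of paths
$$
\theta(t)=\sum_{k=0}^{m-1}c_k\Big(\frac{t-t_0}{n}\Big)^k,\qquad c_k\in\mathbb R^p,
$$
that involve at most $d$ forecasts. We estimate the weights by
$$
\hat\theta\in\underset{\theta\in\Theta_d}{\arg\min}\sum_{t=t_0-n+1}^{t_0}\{y_{t+1}-\hat y_{t+1}(\theta)\}^2. \tag{8}
$$
The weights thus minimize the past errors of the forecast *after* correction. The correction uses the short window $q$, and the weights use the long window $n$.

We do not use the data reflection of Chen and Maung (2020). A sample reflected about $t$ is symmetric, so the off-diagonal blocks of the local linear normal equations vanish. The resulting estimator is the one-sided local constant estimator, whose bias is in general of first order in the bandwidth.

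## 5. Computational Algorithm

For given $(q,n,d,m)$ with $n+Jq\le T/2$, the forecasts are computed as follows.

Step 1. Set $t_0=T/2$.

Step 2. Apply the filter $(a_j)$ to $y_{t+1}$ and to the regressors $\{(t-t_0)/n\}^kf_t$, for $k<m$.

Step 3. Regress the filtered outcome on the filtered regressors over $t_0-n<t\le t_0$, using the best subset of $d$ forecasts. This solves (8).

Step 4. Issue $\hat y_{t+1}(\hat\theta)$ for $t_0<t\le\min(t_0+n,T)$. Increase $t_0$ by $n$ and, if $t_0<T$, return to Step 2.

We also allow $d=0$, meaning $\hat\theta=0$. When $d=p$, Step 3 is ordinary least squares. In general it is a combinatorial search, and we make no claim of computational efficiency.

To avoid tuning, fix upper bounds $\bar m$ and $\bar\alpha$ for the smoothness and for the memory parameter $\alpha$ defined below. Set $J=\bar m+\lceil\bar\alpha/2\rceil$. Run Steps 1–4 for all admissible $(q,n)$, all subset sizes up to $\min(p,T)$ and all $m\le\bar m$. Let $\hat y^*$ be the aggregate (3) of these schemes. It uses neither $R$ nor $\Sigma$.

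## 6. Asymptotic Analysis with High Persistence

**Assumption NI (Near integration):** For some $L\ge1$ and $1<\alpha\le\bar\alpha$, $R$ has spectral density proportional to $(1+L|\lambda|)^{-\alpha}$ on $[-\pi,\pi]$.

From here on $m\le\bar m$, and constants may depend on $\alpha$, $\bar\alpha$ and $\bar m$, but not on $L$. The normalization $R(0)=1$ gives $S(\lambda)\asymp L(1+L|\lambda|)^{-\alpha}$.

Together, A.1 and NI cover, after scaling, the stationary solution of $(1-\rho B)^{\alpha/2}f_t=\eta_t$ with $\rho=1-1/L$. Here $B$ is the lag operator, and $\eta_t$ is Gaussian with spectral density between two positive multiples of $\Sigma$. Bounded $L$ gives weak dependence, $1\ll L\ll T$ gives mild integration, and $L\asymp T$ gives the local-to-unity model. The order of integration $\alpha/2$ may be fractional.

Put $\gamma(q)=\min(1,q/L)^{\alpha-1}$.

**Proposition 3.** *Suppose A.1–A.3 and NI hold. There is a constant $C_0$ such that, if $q\ge4$, $n\ge C_0Dq$ and $n+Jq\le T/2$, Steps 1–4 give*
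$$
\mathcal E(\hat y)\lesssim\frac1q+\Big(\frac qT\Big)^{2m}+\Big(\frac nT\Big)^{2m}\gamma(q). \tag{9}
$$
*If $q\ge4$ and $Jq<T/2$, the scheme with $\hat\theta=0$ satisfies (9) with $n/T$ replaced by one.*

The correction multiplies the squared bias of the weights by $\gamma(q)$. This permits a longer estimation window and hence a smaller variance. The next theorem shows that no scheme can improve on the resulting rate.

**Theorem 2.** *Let*
$$
r_T=T^{-\frac{2m}{2m+1}}+\min\left\{\Big(\frac DT\Big)^{\frac{2m}{2m+1}},\ \Big(\frac DT\Big)^{\frac{2m}{2m+\alpha}}L^{-\frac{\alpha-1}{2m+\alpha}},\ L^{-\frac{\alpha-1}{\alpha}}\right\}. \tag{10}
$$
*Under A.1–A.3 and NI, $\mathcal E(\hat y^*)\lesssim r_T$. If A.3\* and A.4 also hold, then, uniformly in $p$, $d$ and $L$,*
$$
\inf_{\hat y}\sup_\omega\mathcal E(\hat y)\asymp\Psi\asymp r_T .
$$

The table gives the leading case $m=2$, $\alpha=2$, $L=T$. For comparison, the rate with bounded $L$ is $\min(1,D/T)^{4/5}$.

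| Effective number of forecasts | Minimax rate | Short window $q$ | Long window $n$ |
|---|---|---|---|
| $D\lesssim T^{1/20}$ | $T^{-4/5}$ | $T^{4/5}$ | $DT^{4/5}$ |
| $T^{1/20}\lesssim D\lesssim T^{1/2}$ | $D^{2/3}T^{-5/6}$ | $D^{-2/3}T^{5/6}$ | $D^{1/3}T^{5/6}$ |
| $D\gtrsim T^{1/2}$ | $T^{-1/2}$ | $T^{1/2}$ | not used |

Three consequences follow from (10). First, a diverging number of persistent forecasts can be combined at the rate for a single one. With $L=T$, this is possible up to $D=T^{(\alpha-1)/\{2m(2m+1)\}}$, and for every $D$ if $\alpha\ge2m+1$.

Second, when $D$ diverges and $D\le T$, persistence changes the rate as soon as $L\gg(T/D)^{2m/(2m+1)}$. This threshold is the conventional optimal window divided by $D$. Forecasts can therefore decorrelate many times within a window and still be too persistent for the weak dependence rate to be the right one.

Third, once $D\gtrsim TL^{-(\alpha-1)/\alpha}$, the optimal rate is attained with $\hat\theta=0$. In the worst case, the whole panel of forecasts then improves on a smoother of past outcomes by at most a constant factor.

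If the relevant set is constant over time, as in Chen and Maung (2020), the upper bounds are unchanged. The lower bounds hold with $d$ in place of $D$, by restricting the weights to $d$ given forecasts. For their polynomial growth of $p$, the two differ by at most a logarithmic factor.

## 7. Concluding Remarks

Persistence lowers the cost of time-varying forecast combination, because a wrong weight is costly only to the extent that its effect cannot be predicted. We have quantified this for every autocorrelation function, and obtained exact, adaptively attainable rates for near-integrated forecasts.

The results concern orders of magnitude under Gaussian forecasts, and we have not studied finite-sample performance. We do not know how much of the factor $\log^2T$ in Theorem 1 can be removed. It is also open whether a convex penalty can replace the subset search in (8) at the same rate.

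## Appendix A. Mathematical proofs

For positive semidefinite $H$, write $\ell(H)=\log\det(I+H)$. We use the standard inequalities
$$
\ell(H+H')\le\ell(H)+\ell(H'),\qquad \ell(PHP^\top)\le\ell(H),\qquad \ell(cH)\ge c\,\ell(H),\qquad \operatorname{tr}\{H(I+H)^{-1}\}\le\ell(H),
$$
valid for contractions $P$ and $0\le c\le1$. Also, $\Lambda_n(x)$ is nondecreasing in $n$, and it is subadditive in $n$ by Fischer's inequality.

Under A.2, a Taylor polynomial of $\omega_1$ of degree $m-1$ involves at most $d$ forecasts. Indeed, each coordinate with a nonzero Taylor polynomial at $\tau_0$ is nonzero at every $\tau\ne\tau_0$ close enough to $\tau_0$.

**Proof of Proposition 1.**

Fix $n\le T/2$. Choose a smooth $\varphi$ supported in $[0,1]$, equal to a constant $c_0>0$ on $[1/4,3/4]$, with derivatives of orders $0,\dots,m$ bounded by one. Let $t_b=T/2+bn$ for $0\le b<\lfloor T/2n\rfloor$, and draw the $v_b$ independently and uniformly from $V$. Set $\omega_0=0$ and
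$$
\omega_1(\tau)=(n/T)^m\sum_b\varphi\Big(\frac{T\tau-t_b-1/2}{n}\Big)v_b .
$$
At each $\tau$ at most one term is nonzero, so A.2 holds.

Given $f$, let $P_v$ be the law of the outcomes. Let $Q$ be the law under which $y_{t+1}$ is conditionally $N(\hat y_{t+1},1)$ for $t\in\mathcal T$ and $N(0,1)$ earlier. Averaging over $f$ and the prior,
$$
\frac12\sum_{t\in\mathcal T}E(\hat y_{t+1}-\mu_t)^2=E\,\mathrm{KL}(P_v,Q)\ge I(v;y\mid f)=\sum_bI_b . \tag{11}
$$
Here $I_b$ is the mutual information, given $f$, between $v_b$ and the outcomes $y_{t+1}$ with $t_b<t\le t_b+n$. The last equality holds because the blocks are independent given $f$.

Consider one block. Let $p_v$ be the conditional density of its outcomes and $\mu(v)$ their mean. Replacing the posterior by the distribution proportional to $\sqrt{p_v}$ can only lower the expected log probability of $v$. With $v'$ an independent copy of $v$, Jensen's inequality then gives
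$$
I_b\ge E\log\frac{\sqrt{p_v}}{E_{v'}\sqrt{p_{v'}}}\ge-\log E\sqrt{p_{v'}/p_v}=-\log E\exp\{-|\mu(v)-\mu(v')|^2/8\}.
$$
The last expectation includes $f$.

The block contains $n'\ge n/3$ consecutive dates on which $\varphi=c_0$. For $v\ne v'$, the restriction of $\mu(v)-\mu(v')$ to these dates is centered Gaussian with covariance at least $c_0^2K^{-3}x_nR_{n'}$. Hence
$$
E_f\exp\{-|\mu(v)-\mu(v')|^2/8\}\le\exp\{-\tfrac12\Lambda_{n'}(c_0^2K^{-3}x_n/4)\}\le e^{-z},\qquad z=c\Lambda_n(x_n).
$$
With $a=\log\#V$, it follows that
$$I_b\ge g(z):=-\log\{e^{-a}+(1-e^{-a})e^{-z}\}.$$
The function $g$ is increasing and concave, with $g(0)=0$. Since $a\ge\log2$, we have $g(a)=a-\log(2-e^{-a})\ge a/3$. Therefore
$$I_b\ge\min(a,z)/3\gtrsim\min\{D,\Lambda_n(x_n)\}.$$
There are at least $T/4n$ blocks. Substitute in (11) and maximize over $n$. ∎

**Proof of Theorem 1.**

We construct finitely many corrected combinations, show that one of them is accurate, and apply Lemma 1 below.

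In this proof $n$ ranges over powers of two. Let $\bar n\le T/2$ be the largest power of two such that $\Lambda_n(x_n)\le D$ for all $n\le\bar n$. It exists because $\Lambda_1(x_1)\le1\le D$. By (4),
$$
\Lambda_n(x_n)/n\le\Psi\quad(n\le\bar n),\qquad\text{and}\qquad D/\bar n\le2\Psi\quad\text{if }\bar n\le T/4. \tag{12}
$$
For each $n\le\bar n$, cut $\mathcal T$ from the left into blocks of length $n$, the last possibly shorter. There are at most $T/n$ blocks, and the partitions are nested. On a block with first date $t_b$, we express polynomials in the basis $\{(t-t_b)/n\}^k$, $k<m$. Let $\Pi_n$ equal, on each block, the Taylor polynomial of $\omega_1$ at $t_b/T$. Note that $\Pi_1(t)=\omega_1(t/T)$.

*The candidates.* If $\bar n>T/4$, the only candidate for the weights is $\theta=0$. Otherwise take all piecewise polynomials on the $\bar n$-blocks formed as follows. On each block, choose $d$ coordinates, and choose each of the $m$ coefficients from a $T^{-m}$-net of the $\|\cdot\|$-unit ball on those coordinates. By (12), the logarithm of the number of candidates is at most
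$$
(T/\bar n)\{D+md\log(3T^m)\}\lesssim T\Psi\log T .
$$
In either case there is a candidate $\theta$ for which $\Pi_{\bar n}-\theta$ has coefficients of norm $\lesssim(\bar n/T)^m$.

For the intercept, use the scalar version of this net on blocks of length $n_*=\lceil T^{2m/(2m+1)}\rceil$. By (5), its log-cardinality is $\lesssim T\Psi\log T$. It contains a $\theta_0$ such that $u_0=(\omega_0(t/T)-\theta_0(t))_{t\in\mathcal T}$ satisfies $|u_0|^2\lesssim T(n_*/T)^{2m}\lesssim T\Psi$.

For this pair $(\theta_0,\theta)$, the vector of residuals on $\mathcal T$ is $u+\varepsilon$, where
$$
u=u_0+\sum_{n\le\bar n}u_n,\qquad u_{n,t}=g_n(t)^\top f_t,\qquad g_{\bar n}=\Pi_{\bar n}-\theta,\qquad g_n=\Pi_n-\Pi_{2n}\ \ (n<\bar n).
$$
By Taylor's theorem, $g_n$ is a polynomial on each $n$-block, with coefficients of norm $\lesssim(n/T)^m$.

*The correction.* Let $P_k=\operatorname{diag}\{(i/n)^k:0\le i<n\}$. Let $H_n$ be block diagonal with blocks $x_n\sum_{k<m}P_kR_nP_k$, truncated on the last block. By A.1 and the Cauchy-Schwarz inequality, each diagonal block of $\operatorname{Var}(u_n)$ is at most a constant times the corresponding block of $H_n$. By (12),
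$$\ell(H_n)\le m(T/n)\Lambda_n(x_n)\le mT\Psi .$$
Put $\Omega=I+\sum_{n\le\bar n}H_n$. Since $(I+H_n)^{-1}$ is block diagonal,
$$
E\,u_n^\top\Omega^{-1}u_n\le E\,u_n^\top(I+H_n)^{-1}u_n\lesssim\operatorname{tr}\{H_n(I+H_n)^{-1}\}\lesssim T\Psi .
$$
There are $O(\log T)$ scales. The triangle inequality and the subadditivity of $\ell$ give
$$
E\,u^\top\Omega^{-1}u\lesssim T\Psi\log^2T,\qquad \log\det\Omega\lesssim T\Psi\log T. \tag{13}
$$

Let $A$ be the unit lower triangular matrix with $A\Omega A^\top=\operatorname{diag}(\sigma_t^2)$. In (2), take $w_{ts}=-A_{ts}$ for $s<t$ in $\mathcal T$, and zero otherwise. These coefficients do not depend on $\omega$. The forecast error of our candidate is
$$\mu-\hat y=Au+(A-I)\varepsilon .$$
Since $\Omega\ge I$, we have $1+\sum_{s<t}A_{ts}^2\le\sigma_t^2\le\Omega_{tt}\le1+m\sum_nx_n\lesssim1$. Therefore
$$
|Au|^2\le\max_t\sigma_t^2\cdot u^\top\Omega^{-1}u,\qquad 
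E|(A-I)\varepsilon|^2\le K\sum_t(\sigma_t^2-1)\le K\max_t\sigma_t^2\cdot\log\det\Omega . \tag{14}
$$
By (13) and (14), this candidate has $\mathcal E\lesssim\Psi\log^2T$. By Lemma 1, aggregation adds a term of at most the same order. ∎

**Lemma 1.** *Under A.1–A.3, the aggregate (3) of $N$ schemes satisfies*
$$\mathcal E(\hat y)\le\min_j\mathcal E(\hat y^{\,j})+CM^2T^{-1}\log(2N).$$

*Proof.* We follow the usual exp-concavity argument (Cesa-Bianchi and Lugosi, 2006, Section 3.3). For $|y|\le M$, the map $z\mapsto\exp\{-(y-z)^2/8M^2\}$ is concave on $[-M,M]$. At date $t$, the sum of the unnormalized weights is therefore multiplied by at most $\exp\{-([y_{t+1}]-\hat y_{t+1})^2/8M^2\}$. This sum starts at $N$ and dominates each of its terms. Since truncation is a contraction, for every $j$,
$$
\sum_{t\in\mathcal T}([y_{t+1}]-\hat y_{t+1})^2\le\sum_{t\in\mathcal T}(y_{t+1}-\hat y^{\,j}_{t+1})^2+8M^2\log N .
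$$
The $y_{t+1}$ are uniformly sub-Gaussian, so $E(y_{t+1}-[y_{t+1}])^2\le T^{-4}$ for large $C_1$. Removing the truncation on the left thus changes the expectation by $O(M/T)$. Finally, take expectations and subtract $\sum_tE\varepsilon_{t+1}^2$ from both sides, using $E(\varepsilon_{t+1}\mid\mathcal I_t)=0$. ∎

**Proof of Proposition 2.**

For the lower bound, set the weights of all but one group to zero and repeat the proof of Proposition 1, conditioning on all the forecasts.

For the upper bound, let $\Psi=\max_g\Psi_g$ and repeat the proof of Theorem 1. Use the product of the candidate sets, and let $\Omega-I$ be the sum of the $H_n$ over all scales and groups. The two bounds in (13) acquire factors $G^2$ and $G$, and $\max_t\sigma_t^2\lesssim G$ in (14). The log-cardinality acquires a factor $G$, and Lemma 1 holds with $M=C_1G\sqrt{\log T}$. Each term of the risk is thus $\lesssim G^3\Psi\log^2T$. ∎

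**Proof of Proposition 3.**

Take $C_0\ge J$ and write $\gamma=\gamma(q)$ and $h=n/T$. The definition of the filter gives
$$
\sum_j|a_j|\le2^J,\qquad \sum_{j\ge1}a_j^2\le4^J/q,\qquad \sum_ja_jj^k=0\quad(0\le k<J). \tag{15}
$$
For $k<m$, put $F^{(k)}_t=\sum_ja_j(j/q)^kf_{t-j}$.

Fix an updating date $t_0$. Let $\theta^*\in\Theta_d$ be the Taylor polynomial of $\omega_1$ at $t_0/T$, and put $g(\tau)=\omega_1(\tau)-\theta^*(T\tau)$. Define
$$
Z_t(\theta)=\sum_ja_j\theta(t-j)^\top f_{t-j},\qquad 
u_t=\sum_ja_j\Big\{\omega_0\Big(\frac{t-j}T\Big)+g\Big(\frac{t-j}T\Big)^\top f_{t-j}\Big\},
$$
and $e_t=u_t+\sum_{j\ge1}a_j\varepsilon_{t+1-j}$. By (7),
$$
\mu_t-\hat y_{t+1}(\theta)=e_t-Z_t(\theta-\theta^*). \tag{16}
$$

For $|t-t_0|\le n$ and $k<m$, we have $\|g^{(k)}(t/T)\|\le h^{m-k}$. Expand $\omega_0$ and $g$ about $t/T$. By (15) the polynomial part of $\omega_0$ drops out, and
$$
u_t=\sum_{k<m}\frac{(-q/T)^k}{k!}\,g^{(k)}(t/T)^\top F_t^{(k)}+u_t',\qquad E u_t'^2\lesssim(q/T)^{2m}.
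$$
As $q/T\le h$, Lemma 2 below gives $Eu_t^2\lesssim h^{2m}\gamma+(q/T)^{2m}$. The variable $u_t$ is Gaussian. By A.3 and (15), $e_t-u_t$ is sub-Gaussian with variance parameter $\lesssim1/q$. Hence
$$
(Ee_t^4)^{1/2}\lesssim\kappa:=q^{-1}+(q/T)^{2m}+h^{2m}\gamma. \tag{17}
$$
The same calculation with $\theta^*=0$, $g=\omega_1$ and $h=1$ proves the assertion for $\hat\theta=0$.

Let $Z(\theta)$, $e$ and $\varepsilon$ collect $Z_t(\theta)$, $e_t$ and $\varepsilon_{t+1}$ over the estimation dates $t_0-n<t\le t_0$. Let $\bar Z(\theta)$ collect $Z_t(\theta)$ over $t_0-n<t\le\min(t_0+n,T)$. Put $\|\theta\|^2=\sum_k\|c_k\|^2$ and $\mathcal S=\{\theta\in\Theta_{2d}:\|\theta\|=1\}$, and define
$$
s_-=\inf_{\mathcal S}|Z(\theta)|,\qquad s_+=\sup_{\mathcal S}|\bar Z(\theta)|,\qquad \Gamma=\sup_{\mathcal S}Z(\theta)^\top\varepsilon .
$$
Let $\Delta=\hat\theta-\theta^*\in\Theta_{2d}$. By (8) and (16),
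$$|Z(\Delta)|^2\le2Z(\Delta)^\top(e+\varepsilon)\le2|Z(\Delta)|\,(|e|+\Gamma/s_-).$$
Since $\|\Delta\|\le|Z(\Delta)|/s_-$, it follows that
$$
|\bar Z(\Delta)|\le2s_+\big(|e|/s_-+\Gamma/s_-^2\big).
$$
Hölder's inequality, (17) and Lemma 3 below give $E|\bar Z(\Delta)|^2\lesssim n\kappa+D\lesssim n\kappa$, because $D\le n/q$.

By (16) and (17), the forecasts issued after $t_0$ and before the next update have total expected excess loss $\lesssim n\kappa$. There are at most $T/n$ updates, which proves (9). ∎

**Lemma 2.** *Suppose A.1 and NI hold. For $k<m$ and deterministic $g_t\in\mathbb R^p$, let $X_t=g_t^\top F_t^{(k)}$. Then*
$$\operatorname{Var}(X_t)\lesssim\gamma\|g_t\|^2,\qquad \lambda_{\max}\{\operatorname{Var}(X)\}\lesssim q\gamma\max_t\|g_t\|^2 .$$
*If $k=0$, also $\operatorname{Var}(X_t)\gtrsim\gamma\|g_t\|^2$.*

*Proof.* Let $\psi$ be the transfer function of the filter $a_j(j/q)^k$. This filter has bounded $\ell_1$ norm and $J-k\ge\alpha/2$ vanishing moments, so $|\psi(\lambda)|^2\lesssim\min(1,q|\lambda|)^{\alpha}$. Since $S(\lambda)\lesssim\min(L,L^{1-\alpha}|\lambda|^{-\alpha})$ and $\int S=2\pi$,
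$$
\sup|\psi|^2S\lesssim\min(L,L^{1-\alpha}q^\alpha)\le q\gamma,\qquad \int|\psi|^2S\lesssim\min\{1,(q/L)^{\alpha-1}\}=\gamma .
$$
By A.1, for scalars $z_t$,
$$
\operatorname{Var}\Big(\sum_tz_tX_t\Big)\asymp\int\Big|\sum_tz_t\Sigma^{1/2}g_te^{it\lambda}\Big|^2|\psi(\lambda)|^2S(\lambda)\,d\lambda .
$$
Taking a single nonzero $z_t$ gives the first upper bound, and Parseval's identity gives the second.

For $2\pi/q\le\lambda\le\pi$, we have $|q^{-1}\sum_{j=1}^qe^{ij\lambda}|\le\pi/(q\lambda)\le1/2$. Hence $|\psi|\ge2^{-J}$ there when $k=0$. With $q'=\min(q,4L)\ge4$, this range contains $[2\pi/q',4\pi/q']$, over which $\int S\gtrsim(q'/L)^{\alpha-1}\ge\gamma$. ∎

**Lemma 3.** *Under the conditions of Proposition 3, with $C_0$ large enough,*
$$
(Es_+^{16})^{1/16}\lesssim\sqrt{n\gamma},\qquad (Es_-^{-16})^{1/16}\lesssim\frac1{\sqrt{n\gamma}},\qquad (E\Gamma^4)^{1/4}\lesssim\sqrt{n\gamma D}.
$$

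*Proof.* Put $N=n/q\ge C_0D$. The constants below do not depend on $C_0$ once it is large. For $\theta\in\mathcal S$ and $|t-t_0|\le n$,
$$
Z_t(\theta)=\sum_{k<m}\frac{(-q)^k}{k!}\,\theta^{(k)}(t)^\top F_t^{(k)},\qquad q^k\|\theta^{(k)}(t)\|\lesssim N^{-k}.
$$
Over the estimation dates, $\sum_t\|\theta(t)\|^2\gtrsim n$. This is because the normalized Gram matrix of the monomials is positive definite for every $n\ge m$ and has a positive definite limit. The term $k=0$ therefore dominates for large $C_0$, and Lemma 2 gives
$$
\operatorname{tr}\operatorname{Var}Z(\theta)\ge cn\gamma,\qquad \operatorname{tr}\operatorname{Var}\bar Z(\theta)\le Cn\gamma,\qquad \lambda_{\max}\{\operatorname{Var}\bar Z(\theta)\}\le Cq\gamma. \tag{18}
$$

The set $\mathcal S$ is the union of the unit spheres of at most $e^{2D}$ subspaces, each of dimension at most $2md$. For $\delta\le1/2$, choose a $\delta$-net of each sphere. Their union $\mathcal S_\delta$ has at most $\delta^{-CD}$ elements.

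*Bound for $s_+$.* We have $s_+\le2\max_{\mathcal S_{1/2}}|\bar Z(\theta)|$. Gaussian concentration, (18) and a union bound give
$$
P(s_+>z\sqrt{n\gamma})\le e^{-cz^2N}\qquad\text{for all }z\ge C, \tag{19}
$$
which proves the first claim.

*Bound for $s_-$.* Let $\lambda_i\le\bar\lambda=Cq\gamma$ be the eigenvalues of $\operatorname{Var}Z(\theta)$. For $\nu>0$, concavity gives $\log(1+2\nu\lambda_i)\ge(\lambda_i/\bar\lambda)\log(1+2\nu\bar\lambda)$. Thus (18) implies
$$Ee^{-\nu|Z(\theta)|^2}\le(1+2\nu\bar\lambda)^{-cN}.$$
Take $\nu=1/(\delta^2q\gamma)$. For $\delta$ below a small constant, Markov's inequality gives
$$
P(|Z(\theta)|\le\delta\sqrt{n\gamma})\le e^N(1+2C/\delta^2)^{-cN}\le\delta^{cN}.
$$
Now $s_-\ge\min_{\mathcal S_{\delta^2}}|Z(\theta)|-\delta^2s_+$. Using (19) with $z=1/(2\delta)$,
$$
P(s_-\le\tfrac12\delta\sqrt{n\gamma})\le\delta^{cN-2CD}+e^{-cN/(4\delta^2)}\lesssim\delta^{17}
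$$
when $C_0$ is large. This proves the second claim.

*Bound for $\Gamma$.* Each $Z_t(\theta)$ is $\mathcal I_t$-measurable. By A.3 and iterated conditioning, for $\nu>0$,
$$E\exp\{\nu Z(\theta)^\top\varepsilon-K\nu^2|Z(\theta)|^2/2\}\le1 .$$
Let $\xi$ be the positive part of the maximum of this exponent over $\mathcal S_{1/2}$. Then $P(\xi>CD+z)\le e^{-z}$ for $z>0$, and
$$
\Gamma\le2\max_{\mathcal S_{1/2}}Z(\theta)^\top\varepsilon\le2\xi/\nu+K\nu s_+^2 .
$$
Take $\nu=\{D/(n\gamma)\}^{1/2}$ and use the first claim. ∎

**Proof of Theorem 2.**

For real $q\ge1$, put $b(q)=\min(1,Dq/T)^{2m}\gamma(q)$. Then
$$
qb(q)=\min\big\{q,\ q(Dq/T)^{2m},\ q(Dq/T)^{2m}(q/L)^{\alpha-1},\ q(q/L)^{\alpha-1}\big\}
$$
is a minimum of increasing power functions. The equation $qb(q)=1$ therefore has a unique root $q_0\ge1$, which is the largest of the four separate roots. Since $L\ge1$, $1/q_0$ is the minimum in (10). With $n_*=\lceil T^{2m/(2m+1)}\rceil$, we have $r_T\asymp1/n_*+1/q_0$.

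*Lower bound.* Apply (6), keeping only the frequencies $|\lambda|\le1/q'$, where $q'=\min(q_0,L)$. On this range $S\gtrsim q'\gamma(q_0)$, so for all $n$ and $x$,
$$
\frac{\Lambda_n(x)}n\gtrsim\frac1{q'}\log\{1+cxq'\gamma(q_0)\}\gtrsim\min\{1/q_0,\ x\gamma(q_0)\}.
$$
Take $n=\min(\lceil Dq_0\rceil,T/2)$. Then $D/n\gtrsim1/q_0$ and $x_n\gamma(q_0)\gtrsim b(q_0)=1/q_0$. Hence $\Psi\gtrsim1/q_0$, and (5) gives $\Psi\gtrsim r_T$. By Proposition 1, the minimax risk is $\gtrsim\Psi\gtrsim r_T$.

*Upper bound.* Let $q=\lceil4\min(q_0,n_*)\rceil$ and $n=\lceil C_0Dq\rceil$. For large $T$ we have $Jq\le T/4$. Since $q\le5\min(q_0,n_*)$,
$$q^{-1}+(q/T)^{2m}+b(q)\lesssim r_T .$$

If $n+Jq\le T/2$, then $d\le T$, and the scheme with parameters $(q,n,d,m)$ is one of those aggregated by $\hat y^*$. In this case $(n/T)^{2m}\gamma(q)\lesssim b(q)$, so Proposition 3 bounds its risk by a multiple of $r_T$.

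Otherwise $n>T/4$, so $Dq\gtrsim T$ and $\gamma(q)\lesssim b(q)$. Proposition 3 then gives the same bound for the scheme with $\hat\theta=0$.

At most $\bar m(T+1)^3$ schemes are aggregated. By Lemma 1,
$$\mathcal E(\hat y^*)\lesssim r_T+T^{-1}\log^2T\lesssim r_T .$$
Together with the lower bound, this shows that the minimax risk, $\Psi$ and $r_T$ have the same order. ∎
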